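\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Polynomial transforms based on sums of scaled Toeplitz matrices:\\ a square-root trade-off between length and growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Townsend, Webb, and Olver approximate the degree $N$ Legendre-to-Chebyshev matrix by $\Oh(\log N\log(1/\eps))$ diagonal scalings of one Toeplitz matrix. We ask how short such a sum can be when every diagonal and Toeplitz factor may be chosen freely. Suppose that each entry must have relative accuracy $\eps$ and that the factors have growth at most $\kappa$, where $\log N\le\kappa\le1/\eps$. We show that $\Oh(\sqrt{\log N/\log\kappa}+\log(1/\eps))$ terms suffice and that $\Omega(\sqrt{\log N/\log\kappa})$ are necessary. For $\kappa=1/\eps=(\log N)^2$ the shortest sum therefore has $\Theta(\sqrt{\log N/\log\log N})$ terms, while we prove that $\Theta(\log N\log\log N)$ are needed if the original Toeplitz factor is kept. If the error is measured in the matrix $2$-norm, then $\Oh(\log(1/\eps))$ terms of bounded growth suffice for every $N$. The entrywise bounds also hold for fractional ultraspherical and Jacobi conversions.
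\end{abstract}

\section{Introduction}
The Legendre and Chebyshev coefficients of a polynomial are related by an upper-triangular matrix $M$. There are several fast ways to apply it, based on: (1) hierarchical low rank structure~\cite{AR}, (2) asymptotic expansions~\cite{HT}, (3) composition of power series in exact arithmetic~\cite{BSS}, and (4) a Hadamard product of a Toeplitz and a Hankel matrix~\cite{TWO}. The last method, due to Townsend, Webb, and Olver, replaces $M$ by a sum of diagonally-scaled Toeplitz matrices and spends a fixed number of fast Fourier transforms (FFTs) on each term. This paper is about the least possible number of terms.

The matrix $M$ only couples degrees of equal parity. For $\sigma\in\{0,1\}$ and $0\le j\le k$ we have~\cite{AR}
\begin{equation}\label{eq:M}
M_{2j+\sigma,2k+\sigma}=\frac2\pi\,\Lambda(k-j)\,\Lambda(j+k+\sigma),\qquad \Lambda(z)=\frac{\Gamma(z+1/2)}{\Gamma(z+1)},
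\end{equation}
except that the first row of $M$ is halved. Up to a diagonal scaling, each parity block has the form
\begin{equation}\label{eq:A}
A=T\circ H,\qquad T_{jk}=t_{k-j},\qquad H_{jk}=h(j+k),\qquad h(s)=\frac{\Gamma(s+\alpha)}{\Gamma(s+\beta)},
\end{equation}
where $0\le j,k\le N$, `$\circ$' is the entrywise product, $0<\alpha<\beta$, and $t_m\neq0$ precisely when $m\ge0$. We work with the general matrix~\eqref{eq:A}, which covers other conversions too (see Section~\ref{sec:conversions}).

In~\cite{TWO} the matrix $H$ is approximated by one of rank $\Oh(\log N\log(1/\eps))$, and each rank one piece gives a diagonal scaling of $T$. Beckermann and Townsend~\cite{BT} proved the same rank bound for all real positive definite Hankel matrices. However, the FFT does not require the terms to share a Toeplitz factor. We define an \emph{expansion of length $K$} to be a matrix
\begin{equation}\label{eq:expansion}
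\tilde A=\sum_{r=1}^K D_rT_rD_r',\qquad \tilde A_{jk}=\sum_{r=1}^K a_r(j)\,b_r(k-j)\,c_r(k)\quad(j\le k),
\end{equation}
where the $D_r,D_r'$ are diagonal and the $T_r$ are upper-triangular Toeplitz, all with arbitrary complex entries. Write $\|a(j)\|=\max_r|a_r(j)|$, and likewise for $b$ and $c$. The expansion has \emph{accuracy} $\eps$ and \emph{growth} $\kappa$ if
\begin{equation}\label{eq:def}
|\tilde A_{jk}-A_{jk}|\le\eps|A_{jk}|,\qquad \|a(j)\|\,\|b(k-j)\|\,\|c(k)\|\le\kappa|A_{jk}|,\qquad 0\le j\le k\le N.
\end{equation}
Neither notion depends on how the two polynomial bases are normalized. One can think of $\log\kappa$ as a number of guard digits: storing the vectors $a(j)$, $b(k-j)$, and $c(k)$ with relative error $\delta\le1$ moves $\tilde A_{jk}$ by at most $7K\kappa\delta|A_{jk}|$.

Let $K_N(\eps,\kappa)$ be the least length of an expansion satisfying~\eqref{eq:def}. Throughout, $C$, $N_0$, and implied constants are positive and depend on $\alpha$ and $\beta$ only, and $C$ may change from line to line. Our main result is the following.

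\begin{theorem}\label{thm:main}
Let $A$ be as in~\eqref{eq:A}, with $N\ge N_0$.
\begin{itemize}
\item[(a)] If $C\le\kappa\le1/\eps$, then $K_N(\eps,\kappa)\le C\big(\sqrt{\log N/\log\kappa}+\log(1/\eps)\big)$.
\item[(b)] If $\log N\le\kappa\le1/\eps$, then $K_N(\eps,\kappa)\ge C^{-1}\sqrt{\log N/\log\kappa}$.
\end{itemize}
\end{theorem}

Thus the product $\log N\log(1/\eps)$ becomes a sum, and $\log N$ is replaced by its square root. In the range of part (b), the two bounds agree up to a constant whenever $\log(1/\eps)\le\sqrt{\log N/\log\kappa}$. The gain comes from varying the Toeplitz factor. Let $K_N^{\rm fix}(\eps,\kappa)$ be the least length when $T_1=\cdots=T_K=T$, as in~\cite{TWO}.

\begin{theorem}\label{thm:fixed}
Let $A$ be as in~\eqref{eq:A}, with $N\ge N_0$. If $e^{-\sqrt N}\le\eps\le(\log N)^{-2}$ and $C\le\kappa\le1/\eps$, then $K_N^{\rm fix}(\eps,\kappa)=\Theta(\log N\log(1/\eps))$.
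\end{theorem}

Table~\ref{tab:summary} gives two special cases. Section~\ref{sec:assumptions} shows that the lower bound in Theorem~\ref{thm:main} needs a limit on the growth, a shrinking $\eps$, and an entrywise notion of accuracy.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
 & Toeplitz factor $T$ only & Any Toeplitz factors\\ \hline
$\kappa=1/\eps=(\log N)^2$ & $\Theta(\log N\log\log N)$ & $\Theta(\sqrt{\log N/\log\log N})$\\
$\kappa=C$, \ $\eps=1/N$ & $\Theta((\log N)^2)$ & $\Oh(\log N)$\\ \hline
\end{tabular}
\caption{The least length of an expansion of~\eqref{eq:A} with accuracy $\eps$ and growth $\kappa$.}
\label{tab:summary}
\end{table}

Sums of Toeplitz matrices scaled on one side are known as product-convolution or convolution-product expansions~\cite{Alger,EW}. Their length is an ordinary matrix rank after a change of indices. With scalings on both sides, \eqref{eq:expansion} is a decomposition of a three-way array that is specified only on a plane, and singular values no longer determine the length. Our lower bound uses a Ramsey argument, as Chandra, Furst, and Lipton~\cite{CFL} did for multiparty communication, to extract a matrix whose rank can be estimated.

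We stress that we count terms. The hierarchical method of~\cite{AR} already takes $\Oh(N)$ operations at fixed accuracy, our constants are large, and we do not claim a faster practical code.

In Section~\ref{sec:upper} we construct the short expansion, and in Section~\ref{sec:lower} we prove the square-root lower bound. Section~\ref{sec:fixed} treats a fixed Toeplitz factor. In Section~\ref{sec:other} we consider other conversions, the matrix $2$-norm, and general positive semidefinite Hankel matrices.

\section{The conversion matrix has a short expansion}\label{sec:upper}
From now on $m=k-j$. A \emph{term} is a function of $(j,m)$ of the form $a(j)b(m)c(k)$, and its \emph{size} is $\|a\|_\infty\|b\|_\infty\|c\|_\infty$. A function has \emph{type} $(K,S)$ if it is a sum of at most $K$ terms, each of size at most $S$. The product of functions of types $(K,S)$ and $(K',S')$ has type $(KK',SS')$, and exchanging $j$ and $m$ preserves the type. In this section functions are defined on
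\[
\Delta=\{(j,m)\in\mathbb Z^2:\ j,m\ge1,\ j+m\le N\}.
\]

With $\nu=\beta-\alpha$, the beta integral and the asymptotics of the gamma function give~\cite[Chap.~5]{NIST}
\begin{equation}\label{eq:h}
h(s)=\int_0^1x^s\,d\mu(x),\quad d\mu=\frac{x^{\alpha-1}(1-x)^{\nu-1}}{\Gamma(\nu)}\,dx,\qquad h(s)=s^{-\nu}(1+\Oh(1/s))\quad(s\ge1).
\end{equation}
In particular, $h$ is positive and decreasing on $[0,\infty)$, $|h(s)|\le h({\rm Re}\,s)$ for ${\rm Re}\,s\ge0$, and
\[
g_0:=\inf_{k\ge0}\,h(2k)/h(k/2)>0.
\]
The ratio $h(j+k)/h(k)$ is close to $1$ when $j\ll m$ and close to $2^{-\nu}$ when $m\ll j$. All the dependence on $N$ in Theorem~\ref{thm:main} comes from telling these two cases apart.

\subsection{Deciding which of two indices is the small one}
For an integer $B\ge2$, call $\lambda_B(x)=\lfloor\log_Bx\rfloor$ the \emph{scale} of $x$. We would like one term to serve many scales of $j$ at once. The difficulty is that it may then respond to values of $j$ far smaller than the intended ones. For such $j$ the numbers $k$ and $m$ are very close, and the next lemma uses the Toeplitz factor to detect this.

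\begin{lemma}\label{lem:near}
Let $B,W\ge2$ be integers, and let $E$ be a set of integer pairs $(l,i)$ with $2\le i-l\le W$. Then $\one[(\lambda_B(j),\lambda_B(k))\in E]$ has type $(4W+4,\,6B^3)$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_B$ and $\omega=e^{2\pi\mathrm i/(2B+1)}$. For $2\le q\le2B-1$, let $\pi_q$ be the polynomial of degree at most three with
\[
\pi_q(1)=\pi_q(\omega)=0,\qquad \pi_q(\omega^q)=\pi_q(\omega^{q+1})=1.
\]
The four nodes lie on the unit circle and are at least $1/B$ apart. By Lagrange's formula, the coefficients of $\pi_q$ are at most $6B^3$ in modulus. Put $d_l(x)=\lfloor2x/B^l\rfloor$ and $q(j)=d_{\lambda(j)}(j)\in\{2,\ldots,2B-1\}$. Since $k=j+m$,
\begin{equation}\label{eq:carry}
d_l(k)-d_l(m)\in\{d_l(j),\,d_l(j)+1\}.
\end{equation}

Fix a residue $\rho$ modulo $W+1$, and let $l(x)$ be the largest integer that is at most $\lambda(x)$ and congruent to $\rho$. Define
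\[
f_\rho=\one[\lambda(j)\equiv\rho]\;\one[(l(k),\lambda(k))\in E]\;\pi_{q(j)}\big(\omega^{d_{l(k)}(k)}\,\omega^{-d_{l(m)}(m)}\big).
\]
Expanding the polynomial shows that $f_\rho$ has type $(4,6B^3)$.

Suppose that both indicators equal one, and put $l=l(k)$. Since $\lambda(j)\le\lambda(k)$ and $\lambda(j)\equiv\rho$, we have $\lambda(j)\le l\le\lambda(k)-2$. Hence $j<k/2<m$, so $\lambda(m)\in\{\lambda(k)-1,\lambda(k)\}$ and $l(m)=l$. If $\lambda(j)=l$, then the difference in~\eqref{eq:carry} is $q(j)$ or $q(j)+1$, and $f_\rho=1$. Otherwise $\lambda(j)\le l-3$, so $d_l(j)=0$, the difference is $0$ or $1$, and $f_\rho=0$.

Conversely, if $\lambda(j)\equiv\rho$ and $(\lambda(j),\lambda(k))\in E$, then $l(k)=\lambda(j)$. Therefore $f_\rho$ is the indicator of these two conditions. Summing over $\rho$ completes the proof.
\end{proof}

A \emph{separator of depth $P$} is a function $\chi:\Delta\to\{0,1\}$ such that
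\[
\chi(j,m)=0\quad\text{if } j\ge k/2,\qquad\qquad \chi(j,m)=1\quad\text{if } 2^{-P}k\le j\le k/4.
\]
We build one by treating nearby scales with Lemma~\ref{lem:near} and distant scales in blocks. Balancing the two costs produces the square root.

\begin{lemma}\label{lem:separator}
For all integers $P,w\ge1$ there is a separator of depth $P$ and type $\big(C(\sqrt{P/w}+w),\,6\cdot8^w\big)$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Let $B=2^w$, $W=\lceil\sqrt{P/w}\,\rceil$, and $B'=B^W$. Write $\delta_B=\lambda_B(k)-\lambda_B(j)$, and similarly for the bases $2$ and $B'$. Define
\[
\chi=\one[\delta_2\ge2,\ \delta_B\le1]+\one[\delta_B\ge2,\ \delta_{B'}\le1]+\one[\delta_{B'}\not\equiv0,1\ ({\rm mod}\ W+2)].
\]
We have $\lambda_B=\lfloor\lambda_2/w\rfloor$ and $\lambda_{B'}=\lfloor\lambda_B/W\rfloor$. Hence Lemma~\ref{lem:near} applies to the first summand with parameters $(2,2w)$ and to the second with parameters $(B,2W)$. The third has type $(W+2,1)$, as one sees by fixing the residue of $\lambda_{B'}(j)$. This gives the stated type.

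Note that $\delta_{B'}\ge2$ implies $\delta_B\ge2$, which implies $\delta_2\ge2$. If the third summand were $\one[\delta_{B'}\ge2]$, the sum would therefore telescope to $\one[\delta_2\ge2]$. The actual third summand is no larger. It is equal to $\one[\delta_{B'}\ge2]$ when $k/j\le2^P$, because then $k/j\le (B')^W$ and $0\le\delta_{B'}\le W$. Finally, $\delta_2\ge2$ holds when $j\le k/4$ and fails when $j\ge k/2$.
\end{proof}

\subsection{Higher Taylor coefficients need shallower separators}
Multiplying a whole Taylor polynomial by one deep separator would give a product of the two costs. We obtain a sum by giving each dyadic block of Taylor coefficients its own separator.

\begin{theorem}\label{thm:analytic}
For each $k\ge1$, let $F_k$ be analytic with $|F_k|\le1$ in the strip $-\frac12<{\rm Re}\,z<\frac32$. Let $P,w\ge1$ be integers and $0<\eps\le\frac12$. Then there is a function $f$ of type
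\[
\Big(C\big(\sqrt{P/w}+w+\log(1/\eps)\big),\ C\,8^w\Big),
\]
with $C$ absolute, such that $|f(j,m)-F_k(j/k)|$ is at most $\eps$ when $\min(j,m)\ge2^{-P}k$, and at most $2$ on the rest of $\Delta$.
\end{theorem}
\begin{proof}
Let $d$ be the least power of two with $2^{1-d}\le\eps$. Write $20\log x=\psi(x)+\xi(x)$, with $\psi(x)$ an integer and $0\le\xi(x)<1$. Put
\[
u=\psi(k)-\psi(j),\qquad v=\psi(k)-\psi(m).
\]
If $u\le1$, then $j/k>e^{-1/10}$. If $u\ge2$, then $m/k>1-e^{-1/20}>1/21$, and so $v<20\log21+1$. Hence
\begin{equation}\label{eq:regions}
u\le1\ \Longrightarrow\ m<k/10,\qquad\qquad u\ge2\ \Longrightarrow\ v<64,
\end{equation}
and the same holds with $(u,m)$ and $(v,j)$ exchanged. In particular, the regions $\{u,v\ge2\}$, $\{u\le1\}$, and $\{v\le1\}$ partition $\Delta$. We construct one function supported on each.

Let $\bar u,\bar v\in\{0,\ldots,63\}$ be the residues of $u,v$ modulo $64$. Divide $\Delta$ into $64^3$ classes according to the residues of $\psi(j)$, $\psi(m)$, and $\psi(k)$. The indicator of a class is a term of size at most one, and $\bar u,\bar v$ are constant on it.

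For an integer $u_0\ge0$ and $|\zeta|\le8$, the point $e^{-(u_0+\zeta)/20}$ has positive real part and modulus at most $e^{2/5}<\frac32$. By Cauchy's estimate,
\[
F_k\big(e^{-(u_0+\zeta)/20}\big)=\sum_{n\ge0}\gamma_n(k,u_0)\zeta^n,\qquad|\gamma_n(k,u_0)|\le8^{-n}.
\]
For fixed $u_0$, fixed $\tau\in\{0,1\}$, and $I\subseteq\{0,\ldots,p-1\}$, collecting powers of $\xi(j)$ shows that
\begin{equation}\label{eq:poly}
\sum_{n\in I}\gamma_n(k,u_0)\big(\tau+\xi(k)-\xi(j)\big)^n\quad\text{has type }(p,2),
\end{equation}
because each coefficient is bounded by $\sum_n(3/8)^n<2$.

\emph{The region $u,v\ge2$.} By~\eqref{eq:regions}, this region equals $\{\bar u,\bar v\ge2\}$, and $u=\bar u$ on it. It is thus a union of classes. On each we use~\eqref{eq:poly} with $u_0=\bar u$, $\tau=0$, and $I=\{0,\ldots,d-1\}$. The result has type $(Cd,2)$ and error at most $2\cdot8^{-d}\le\eps$.

\emph{The region $u\le1$.} Put $\zeta=\bar u+\xi(k)-\xi(j)$ and
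\[
S_p=\sum_{p\le n<2p}\gamma_n(k,0)\zeta^n,\qquad p=1,2,4,\ldots,d/2.
\]
Let $\chi_0$ be the separator of Lemma~\ref{lem:separator} with parameters $(P,w)$, and let $\chi_p$ be the one with parameters $(d/p+5,1)$. We use them with their arguments exchanged, and take
\begin{equation}\label{eq:edge}
\one[\bar u\le1]\Big(\chi_0(m,j)\,\gamma_0(k,0)+\sum_p\chi_p(m,j)\,S_p\Big).
\end{equation}
By~\eqref{eq:poly}, $\one[\bar u\le1]S_p$ has type $(Cp,2)$. So every term of~\eqref{eq:edge} has size at most $C8^w$, and the number of terms is at most
\[
C\big(\sqrt{P/w}+w\big)+C\sum_pp\sqrt{d/p}\ \le\ C\big(\sqrt{P/w}+w+d\big).
\]
If $\bar u\le1$ but $u\ge2$, then $u\ge64$. By~\eqref{eq:regions} this forces $v\le1$ and $m>k/2$, so all the separators vanish. Hence~\eqref{eq:edge} is supported on $\{u\le1\}$.

On that region $\zeta=20\log(k/j)$. Thus $0\le\zeta<2$, and $\zeta\le32m/k$ because $m<k/10$. The Taylor terms with $n\ge d$ sum to at most $2\cdot4^{-d}\le2^{-d}$. If $\chi_p(m,j)=0$, then $m<2^{-d/p-5}k$, and so
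\[
|S_p|\le2(\zeta/8)^p\le2\cdot8^{-p}\,2^{-d}.
\]
The blocks that are lost therefore sum to at most $2^{-d}$. The constant coefficient has modulus at most one and is lost only if $m<2^{-P}k$. This proves the error bounds on $\{u\le1\}$.

\emph{The region $v\le1$.} Exchange $j$ and $m$, and replace $F_k(z)$ by $F_k(1-z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By~\eqref{eq:h}, the functions
\begin{equation}\label{eq:F}
F_k(z)=h(k(1+z))/h(k/2)
\end{equation}
satisfy the assumptions of Theorem~\ref{thm:analytic}, and $g_0\le F_k\le1$ on $[0,1]$. Apply that theorem with tolerance $g_0\eps$ and $P=\lceil\log_2N\rceil$, so that the error is at most $g_0\eps$ on all of $\Delta$. Extend the terms by zero to $j=0$ and $m=0$, and add two terms of size at most one that reproduce the first row and the rest of the diagonal exactly.

Normalize each nonzero term so that $\|a_r\|_\infty=\|b_r\|_\infty=1$. Then multiply $b_r(m)$ by $t_m$ and $c_r(k)$ by $h(k/2)$. This is an expansion of $A$ with accuracy $\eps$ and growth $C_18^w$, for a constant $C_1\ge1$. If $\kappa\ge64C_1^2$, we take $w=\lfloor\log_{64}\kappa\rfloor$. The growth is then at most $\kappa$, and $w\le\log(1/\eps)$ gives the stated length.
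\end{proof}

\section{The square root cannot be improved}\label{sec:lower}
The factors in Lemma~\ref{lem:near} oscillate rapidly, so a lower bound must not assume any smoothness. Let
\[
G(j,m)=h(j+k)/h(k)\in[g_0,1].
\]
The idea is that $G(x,y)-G(y,x)$ is close to a nonzero constant when $x\ll y$, while the corresponding difference for an expansion vanishes when $x=y$. This suggests a triangular matrix of small rank. The obstacle is the factor $c_r(x+y)$, which depends on both variables, and we remove it by choosing the points carefully.

First, we turn the growth condition into a uniform bound on the factors.

\begin{lemma}\label{lem:balance}
Suppose that $A$ has an expansion of length $K$, accuracy $\eps\le\frac12$, and growth $\kappa\ge\max(K,2)$. Then there is a function $f(j,m)=\sum_{r=1}^Ka_r(j)b_r(m)c_r(k)$ with $|f-G|\le\eps$ for $0\le j\le k\le N$, whose factors are all bounded by $\kappa^C$.
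\end{lemma}
\begin{proof}
Divide $b_r(m)$ by $t_m$ and $c_r(k)$ by $h(k)$. Then $|f-G|\le\eps G$, and
\[
g_0/(2K)\le\|a(j)\|\,\|b(m)\|\,\|c(k)\|\le\kappa.
\]
Put $U(j)=\log\|a(j)\|$, $V(m)=\log\|b(m)\|$, and $Z(k)=-\log\|c(k)\|$. We have $|U(j)+V(m)-Z(j+m)|\le\eta$, where $\eta=C\log\kappa$.

Moving constants between the factors, we may assume that $U(0)=V(0)=0$. Multiplying $a(j)$, $b(m)$, $c(k)$ by $\theta^j$, $\theta^m$, $\theta^{-k}$ for a suitable $\theta>0$, we may also assume that $Z(N)=0$. Neither step changes $f$ or the product of the three norms. Now $|U-Z|\le\eta$, $|V-Z|\le\eta$, and
\[
|Z(j)+Z(m)-Z(j+m)|\le3\eta.
\]
Let $|Z|$ attain its maximum $Z^*$ at $x$, and put $y=\min(x,N-x)$. Then $|Z(y)|\ge Z^*-3\eta$, so
\[
Z^*\ge|Z(2y)|\ge2|Z(y)|-3\eta\ge2Z^*-9\eta.
\]
Hence $|U|$, $|V|$, and $|Z|$ are at most $10\eta$.
\end{proof}

Next, we need the classical selection argument from the proof of Ramsey's theorem (see~\cite{ER}).

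\begin{lemma}\label{lem:ramsey}
Color $\{1,\ldots,N\}$ with $R$ colors, where $N\ge(2R)^n$. Then there are $N\ge x_1>\cdots>x_n\ge1$ such that $x_i-x_l$ has the same color as $x_i$ whenever $i<l$.
\end{lemma}
\begin{proof}
Let $Y_0=\{0,\ldots,N\}$. For $i=1,\ldots,n$, let $y_i=\max Y_{i-1}$, and let $Y_i$ be a largest subset of $Y_{i-1}\setminus\{y_i\}$ on which the color of $y_i-y$ does not depend on $y$. By induction, $|Y_i|\ge(|Y_{i-1}|-1)/R\ge(2R)^{n-i}$. Choose $y\in Y_n$ and put $x_i=y_i-y$. For $i<l$ both $y$ and $y_l$ belong to $Y_i$, and $x_i-x_l=y_i-y_l$.
\end{proof}

Our last tool plays the role that rank bounds for perturbed identity matrices play in~\cite{Alon}. We use a determinant because only one triangle of our matrices will be small.

\begin{lemma}\label{lem:det}
If the $n\times n$ matrix $U+E$ has rank at most $\rho<n$, then $|\det U|\le\|U\|_2^{\rho}\,\|E\|_2^{n-\rho}$.
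\end{lemma}
\begin{proof}
The left side is the product of the singular values of $U$, and all but the first $\rho$ of them are at most $\|E\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take an expansion of length $K$. Since $\kappa\ge\log N$, the number $\kappa$ is large when $N_0$ is. We may assume that $K\le\sqrt{\log N}\le\sqrt\kappa$, since otherwise there is nothing to prove. Let $f$ be given by Lemma~\ref{lem:balance}, with factors bounded by $S=\kappa^C$.

Color $x\in\{1,\ldots,N\}$ by the integer $\lfloor\kappa\log x\rfloor$, together with the real and imaginary parts of all the $a_r(x)$ and $b_r(x)$ rounded down to multiples of $1/(\kappa KS^2)$. The number of colors satisfies
\[
2R\le2(\kappa\log N+1)(2\kappa KS^3+2)^{4K}\le\kappa^{C_2K}.
\]
Let $n=C_3K$, where the integer $C_3$ is chosen below. We show that
\begin{equation}\label{eq:goal}
N<\kappa^{C_2Kn}=\kappa^{C_2C_3K^2},
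\end{equation}
which is the required bound.

Suppose that~\eqref{eq:goal} fails, and take $x_1>\cdots>x_n$ from Lemma~\ref{lem:ramsey}. With $\gamma=1-2^{-\nu}>0$, define the $n\times n$ matrix
\[
X_{il}=1-\frac1\gamma\sum_{r=1}^Kc_r(x_i)\big(a_r(x_l)b_r(x_i)-a_r(x_i)b_r(x_l)\big).
\]
Its rank is at most $2K+1\le3K$, its diagonal entries equal $1$, and all its entries are bounded by $1+2KS^3/\gamma\le\kappa^{C_4}$.

Let $i<l$ and $y=x_i-x_l$. Since $y$ has the color of $x_i$, we have $\log(x_i/y)<1/\kappa$, and hence $1\le x_l\le x_i/\kappa$. By~\eqref{eq:h},
\[
G(x_l,y)=\frac{h(x_i+x_l)}{h(x_i)}=1+\Oh(1/\kappa),\qquad G(y,x_l)=\frac{h(2x_i-x_l)}{h(x_i)}=2^{-\nu}+\Oh(1/\kappa).
\]
As $\eps\le1/\kappa$, it follows that
\[
\sum_{r=1}^Kc_r(x_i)\big(a_r(x_l)b_r(y)-a_r(y)b_r(x_l)\big)=f(x_l,y)-f(y,x_l)=\gamma+\Oh(1/\kappa).
\]
By the choice of colors, replacing $a_r(y),b_r(y)$ by $a_r(x_i),b_r(x_i)$ changes the left side by at most $2\sqrt2/\kappa$. Therefore $|X_{il}|\le C_5/\kappa$ for $i<l$.

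The constants $C_2$, $C_4$, and $C_5$ do not depend on $C_3$, so we may fix $C_3>12C_4+15$. Write $X=U+E$, where $E$ is the strictly upper-triangular part. Then $\det U=1$. Since $n\le C_3\sqrt\kappa$, for large $N_0$ we have $\|U\|_2\le\kappa^{C_4+1}$ and $\|E\|_2\le nC_5/\kappa\le\kappa^{-1/4}$. Lemma~\ref{lem:det} gives
\[
1\le\kappa^{3K(C_4+1)-(C_3-3)K/4}<1,
\]
a contradiction.
\end{proof}

\section{A fixed Toeplitz factor needs a long expansion}\label{sec:fixed}
When every $T_r$ equals $T$, an expansion is $T\circ L$ with $L$ of rank at most $K$. Theorem~\ref{thm:fixed} does not follow from the singular values of $H$, because $T$ is triangular and $L$ need not resemble $H$ below the diagonal. The growth condition gives just enough control there.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is the geometric subdivision of~\cite{TWO}, with relative errors. For $2^i\le k<2^{i+1}$, expand $h(j+k)$ in $k$ about $k_i=3\cdot2^{i-1}$. Cauchy's estimate on the disk of radius $2^i$ gives
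\[
h(j+k)=\sum_{n\ge0}a_{i,n}(j)\;h(2^{i-1})\Big(\frac{k-k_i}{2^i}\Big)^n,\qquad|a_{i,n}(j)|\le1.
\]
Here $|k-k_i|\le2^{i-1}$, and $h(2^{i-1})\le Ch(j+k)$ for $j\le k$. Keeping $\Oh(\log(1/\eps))$ terms for each $i$, and one term for $k=0$, gives accuracy $\eps$ and growth $C$.

For the lower bound, let $L_{jk}=\sum_ra_r(j)c_r(k)$ for all $0\le j,k\le N$. By~\eqref{eq:def},
\[
\|a(j)\|\,\|c(N)\|\le\kappa h(N),\qquad\|a(0)\|\,\|c(k)\|\le\kappa h(k),\qquad\|a(0)\|\,\|c(N)\|\ge\frac{h(N)}{2K}.
\]
Combining these inequalities, and using the accuracy condition once more, we get
\begin{equation}\label{eq:L}
|L_{jk}|\le2K^2\kappa^2h(k)\quad\text{for all }j,k,\qquad\quad|L_{jk}-H_{jk}|\le\eps h(k)\quad\text{for }j\le k.
\end{equation}

Let $p=\lfloor\theta\log(1/\eps)\rfloor$ and $\ell_s=Q^s$, where the constant $0<\theta<1$ and the integer constant $Q\ge3$ are chosen below. Let $S$ be the largest integer with $3pQ^S\le N$. For large $N_0$ we have $1\le p\le\sqrt N$, so $C^{-1}\log N\le S\le\log N$. Put $n=Sp$. We compress a matrix $Y$ to an $n\times n$ matrix by taking finite differences:
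\[
\hat Y_{(s,u),(s',v)}=\frac1{h(\ell_{s'})}\sum_{i=0}^{p+u}\sum_{i'=0}^{v}(-1)^{i+i'}\binom{p+u}{i}\binom{v}{i'}Y_{i\ell_s,\,(2p+i')\ell_{s'}},
\]
where $1\le s,s'\le S$ and $0\le u,v<p$. This does not increase the rank, and the blocks with $s\le s'$ only use entries above the diagonal of $Y$. By~\eqref{eq:L}, the entries of $\hat L$ are bounded by $2\cdot8^pK^2\kappa^2$, and those with $s\le s'$ are within $8^p\eps$ of the entries of $\hat H$. Writing $\ell=\ell_s$ and $\ell'=\ell_{s'}$, we obtain from~\eqref{eq:h} that
\[
\hat H_{(s,u),(s',v)}=\frac1{h(\ell')}\int_0^1x^{2p\ell'}(1-x^\ell)^{p+u}(1-x^{\ell'})^v\,d\mu(x)\in[0,1].
\]

If $s<s'$, then $x^{\ell'}(1-x^\ell)\le\ell x^{\ell'}\log(1/x)\le1/Q$, so the entry is at most $Q^{-p}$.

If $s=s'$, substitute $z=1-x^\ell$. For $\frac12\le z\le\frac34$ we have $x\ge\frac14$, and both $1-x$ and $|dx/dz|$ are comparable to $1/\ell$. Hence the density of $\mu/h(\ell)$ in the variable $z$ is at least $1/C$ there, and $x^{2p\ell}z^p\ge32^{-p}$. The quadratic form of the diagonal block at $\phi\in\mathbb C^p$ is therefore at least
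\[
\frac{32^{-p}}{C}\int_{1/2}^{3/4}\Big|\sum_{u<p}\phi_uz^u\Big|^2dz\ \ge\ e^{-C_6p}\|\phi\|_2^2.
\]
The last step holds because the orthonormal Legendre polynomials on $[\frac12,\frac34]$ of degree less than $p$ have monomial coefficients at most $e^{Cp}$. The constant $C_6>0$ does not depend on $\theta$ or $Q$.

Now set $\theta=1/(12C_6+18)$, so that $8^pe^{2C_6p}\le\eps^{-1/6}$, and set $Q=\lceil e^{2/\theta}\rceil$, so that $Q^{-p}\le\eps$. Let $U$ be block lower-triangular, with the diagonal blocks of $\hat H$ and the strictly lower blocks of $\hat L$. Put $E=\hat L-U$. Since $\log N\le\eps^{-1/2}$, we have $n\le\eps^{-2/3}$ for large $N_0$, and so
\[
|\det U|\ge e^{-C_6pn},\qquad\|E\|_2\le n(8^p\eps+Q^{-p})\le2\eps^{1/6}e^{-2C_6p}\le e^{-2C_6p}.
\]
Suppose that $K\le n/4$. Then $\|U\|_2\le2n8^pK^2\kappa^2\le\eps^{-C}$, and Lemma~\ref{lem:det} gives
\[
e^{-C_6pn}\le\eps^{-CK}e^{-3C_6pn/2}.
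\]
Thus $K\ge C^{-1}pn/\log(1/\eps)$. In either case, $K$ is at least a constant multiple of $n$, which is comparable to $\log N\log(1/\eps)$.
\end{proof}

\section{Other conversions, norms, and Hankel matrices}\label{sec:other}

\subsection{Conversions covered by the theorems}\label{sec:conversions}
Nonsingular diagonal scalings of $A$ change neither $K_N$ nor $K_N^{\rm fix}$. By the formulas collected in~\cite{TWO}, Theorems~\ref{thm:main} and~\ref{thm:fixed} therefore apply to each block in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
Conversion & Degrees in the block & $\alpha$ & $\beta$\\ \hline
Legendre-to-Chebyshev & $2j+\sigma$, $\sigma\in\{0,1\}$ & $\sigma+\frac12$ & $\sigma+1$\\
Chebyshev-to-Legendre & $2j+\sigma$, $\sigma\in\{1,2\}$ & $\sigma$ & $\sigma+\frac32$\\
Ultraspherical, $\lambda\to\lambda'$ & $2j+\sigma$, $\sigma\in\{0,1\}$ & $\sigma+\lambda$ & $\sigma+\lambda'+1$\\
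Jacobi, $(a,b)\to(a',b)$ & all & $a+b+1$ & $a'+b+2$\\ \hline
\end{tabular}
\end{center}
In the third row $\lambda,\lambda'>0$ and $0<|\lambda-\lambda'|<1$. In the fourth, $a,a',b>-1$, $a+b>-1$, and $0<|a-a'|<1$. A term for a parity block becomes a term for the whole matrix after inserting zeros in its factors.

\subsection{In the matrix 2-norm the length is independent of the degree}
The entries that require a deep separator contribute little to the $2$-norm.

\begin{corollary}\label{cor:norm}
For every degree and every $0<\eps\le\frac12$, the Legendre-to-Chebyshev matrix is within $\eps$, in the matrix $2$-norm, of an expansion of length $\Oh(\log(1/\eps))$ that has growth $\Oh(1)$ on each parity block.
\end{corollary}
\begin{proof}
A parity block satisfies $0\le A_{jk}\le C(m+1)^{-1/2}(k+1)^{-1/2}$. Let $\delta\le\frac12$. The part of $A$ with $1\le m\le\delta k$ has row and column sums at most $C\sqrt\delta$. The part with $1\le j\le\delta k$ has entries at most $C/k$, and
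\[
\sum_{1\le j\le\delta k}k^{-1}j^{-1/2}\le2\sqrt\delta\,k^{-1/2},\qquad\sum_{k\ge j/\delta}k^{-3/2}\le C\sqrt\delta\,j^{-1/2}.
\]
By the Schur test, both parts have $2$-norm at most $C\sqrt\delta$. Taking $\delta=\frac12$, and adding the first row and the diagonal, shows that $\|A\|_2\le C$.

Now repeat the proof of Theorem~\ref{thm:main}(a) with $w=1$ and $P=\lceil2\log_2(1/\eps)\rceil$. The error in an entry is at most $CA_{jk}$ if $1\le\min(j,m)<2^{-P}k$, and at most $\eps A_{jk}$ otherwise. Its $2$-norm is therefore at most $C\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Arbitrary positive semidefinite Hankel matrices}
The construction only uses analyticity. It therefore also shortens the expansions of length $\Oh(\log N\log(1/\eps))$ that come from the rank bound in~\cite{BT}, when the error is measured entrywise.

\begin{corollary}
Let $T$ be any Toeplitz matrix and $H$ a real positive semidefinite Hankel matrix with entries bounded by $1$, both of order $N+1\ge3$. For $0<\eps\le\frac12$ there are $K=\Oh(\sqrt{\log N}+\log(1/\eps))$ triples of sequences $a_r,b_r,c_r$, bounded by an absolute constant, such that
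\[
\Big|(T\circ H)_{jk}-\sum_{r=1}^Ka_r(j)\,\big(b_r(k-j)T_{jk}\big)\,c_r(k)\Big|\le\eps|T_{jk}|,\qquad0\le j,k\le N.
\]
\end{corollary}
\begin{proof}
Adding a small multiple of the Hilbert matrix, and adjusting constants, we may assume that $H$ is positive definite. Every real positive definite Hankel matrix is the moment matrix of a nonnegative measure on $\mathbb R$~\cite{CF}. Split this measure over $[0,1]$, $[-1,0)$, $(1,\infty)$, and $(-\infty,-1)$.

The substitution $x\mapsto-x$ scales rows and columns by signs. The substitution $x\mapsto1/x$, with the weight $x^{2N}$, reverses both indices. Both operations preserve the form of the sum. So it is enough to treat $H_{jk}=g(j+k)$, where $g(s)=\int_0^1x^s\,d\mu'(x)$ and $\mu'$ has mass at most $\max(H_{00},H_{NN})\le1$.

Apply Theorem~\ref{thm:analytic} with $F_k(z)=g(k(1+z))$, $P=\lceil\log_2N\rceil$, and $w=1$. Add two terms for the first row and the diagonal, and obtain the strictly lower triangle by transposition.
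\end{proof}

\subsection{The assumptions in the lower bound}\label{sec:assumptions}
Corollary~\ref{cor:norm} shows that Theorem~\ref{thm:main}(b) is false for the $2$-norm. Some restriction on each of $\kappa$ and $\eps$ is also needed.

\subsubsection*{Case 1: the growth is unrestricted}
The function~\eqref{eq:F} is bounded by $1$ on the disk $|z-1|<\frac32$. Its Taylor polynomial about $z=1$ of degree $\Oh(\log(1/\eps))$ is therefore within $g_0\eps$ of it on $[0,1]$. Setting $z=j/k$ and collecting powers of $j$ gives an expansion of accuracy $\eps$ and length $\Oh(\log(1/\eps))$, even with every $T_r=T$. Its row scalings are $a_r(j)=j^{r-1}$, which are very large.

\subsubsection*{Case 2: the accuracy is fixed}
By Hoeffding's inequality and a union bound, there are vectors $e_l\in\{\pm n^{-1/2}\}^n$, $0\le l\le\log_2N+1$, with $n=\Oh(\eps^{-2}\log\log N)$ and $|e_l^Te_{l'}|\le\eps$ for $l\ne l'$ (see also~\cite{Alon}). The function
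\[
1-e_{\lambda_2(k)}^Te_{\lambda_2(j)}-e_{\lambda_2(k)}^Te_{\lambda_2(j)+1}
\]
has type $(2n+1,1)$. It is within $2\eps$ of $\one[\lambda_2(k)-\lambda_2(j)\ge2]$, which is a separator of every depth. Using it for $\chi_0$ in~\eqref{eq:edge}, and rescaling $\eps$, gives $K_N(\eps,C)=\Oh(\eps^{-2}\log\log N)$.

\section*{Conclusion}
For entrywise relative accuracy and limited growth, in the range of Theorem~\ref{thm:fixed}, the length $\log N\log(1/\eps)$ of the Toeplitz--Hankel expansion is optimal as long as its Toeplitz factor is kept. With free Toeplitz factors and $\log N\le\kappa\le1/\eps$, the least length is of order $\sqrt{\log N/\log\kappa}$, up to an additive $\Oh(\log(1/\eps))$. We have not proved that this additive term is necessary, so the exact order remains open when $\log(1/\eps)$ is much larger than $\sqrt{\log N/\log\kappa}$.

\end{document}
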